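# Diffusion LMS with memoryless weights approaches cluster-aware performance for long filters, without task separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a multitask network, diffusion LMS reduces variance at the price of a bias, and good combination weights depend on the unknown tasks. We propose a rule in which each node computes its weights from the current estimates of its neighbors alone. We prove that the steady-state error of a network of $N$ nodes, relative to non-cooperative LMS, is then at most $K/N+O(\varepsilon)$, where $K$ is the number of connected clusters of equal or nearly equal tasks. For equal tasks, $K/N$ is the level reached by a network that knows its clusters. No separation between clusters is required, and all constants are independent of $N$ and of the tasks. We assume independent data, bounded degrees, regressor covariances proportional to a known well-conditioned matrix, known and comparable noise levels, a small common adaptation rate, and a filter length at least polynomial in $1/\varepsilon$ and in these bounds. We also bound the transient and tracking errors, and show that regular rules which weight each link by its own length alone cannot give the steady-state guarantee.

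## I. INTRODUCTION

Diffusion strategies [1], [2] let the nodes of a network estimate a common parameter vector through local exchanges. Chen and Richard [3] analyzed diffusion LMS when the optimum vectors, or tasks, differ from node to node. They showed that a bias-variance trade-off decides whether cooperation pays, and they proposed re-weighting strategies as a subject for further work.

Several approaches followed. Regularized strategies [4], [5] take the relations between tasks as given. The rules of [6], [7] adapt the weights to the distances between estimates. Such rules are hard to analyze, because the weights depend on estimates that the earlier weights have shaped. Zhao and Sayed [8] avoid this loop by running a separate recursion and testing its outputs for equality of tasks. Their guarantee concerns fixed, distinct tasks and a vanishing step size, so the gaps between clusters dominate the noise. Wan and Vlaski [9] learn the weights in a non-cooperative phase, under a Gaussian prior on the tasks. In statistics, oracle inequalities without separation are known for one-shot combinations of independent estimates [10], [11]. They require direct access to every estimate that is combined.

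The trade-off of [3] matters most when task differences are comparable to the estimation noise. To our knowledge, no published re-weighting rule has been shown to approach cluster-aware performance uniformly over this regime. This paper gives such a rule for long filters and small step sizes, under the assumptions of Section II. It uses no auxiliary recursion, training phase or additional message.

We analyze the closed loop directly, without showing that clusters are identified. An entropy balance shows that the gain over non-cooperative LMS is at least a certain energy carried by the links. An electrical-network argument then shows that this energy is at least about $1-K/N$.

## II. DIFFUSION LMS AND THE RE-WEIGHTING RULE

Consider an undirected network of $N$ nodes, and write $\ell\sim k$ for distinct linked nodes. Node $k$ observes

$$d_k(n)=x_k^\top(n)\,w_k^*(n)+z_k(n),$$

where the tasks $w_k^*(n)\in\mathbb R^L$ are deterministic and may vary in time. We write $|\cdot|$ for the Euclidean norm and $|v|_B^2=v^\top Bv$. Adapt-then-combine diffusion LMS without measurement exchange is

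$$
\begin{aligned}
\psi_k(n)&=w_k(n)+\mu_k\,x_k(n)\big(d_k(n)-x_k^\top(n)w_k(n)\big),\\
w_k(n+1)&=\psi_k(n)+\sum_{\ell\sim k}a_{\ell k}(n)\big(\psi_\ell(n)-\psi_k(n)\big).
\end{aligned}\tag{1}
$$

**Assumption 1 (Independence).** The regressors and noises are mutually independent, i.i.d. over time and independent over nodes. The initial weights are square-integrable and independent of them. The noise $z_k$ has mean zero and variance $\sigma_{z,k}^2>0$. We have $E\{x_kx_k^\top\}=\sigma_{x,k}^2R$, with $R>0$ and $\operatorname{tr}R=L$. The fourth moments of $|x_k|/\sigma_{x,k}$ and $z_k/\sigma_{z,k}$ are at most $M_4$.

**Assumption 2 (Network profile).** The adaptation rates are equal: $\mu_k\sigma_{x,k}^2=\mu$. Node $k$ knows $R$ and its noise level $\nu_k=\mu_k\sigma_{z,k}^2/2$. A number $m\ge2$ bounds the degrees, the ratios $\nu_k/\nu_\ell$, and the eigenvalues of $R$ and $R^{-1}$.

We measure performance by

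$$\zeta(n)=\frac1N\sum_{k=1}^N\frac{E|w_k(n)-w_k^*(n)|_R^2}{L\nu_k}.$$

Each term is the excess mean-square error of a node, divided by its small-step value without cooperation. For white regressors, it is also the corresponding ratio of mean-square deviations.

Suppose the network splits into $K_0$ connected clusters of identical tasks, and that they are known. Diffusion with optimal weights within a cluster $\mathcal C$ gives the error covariance $(\sum_{k\in\mathcal C}\nu_k^{-1})^{-1}I_L$ to first order in $\mu$ [12]. Thus $\zeta$ tends to $K_0/N$, against $1$ without cooperation.

**The rule.** Fix $0<\varepsilon\le1/2$ and put $\eta=(\varepsilon/m)^{12}$. At each instant, node $k$ sets $a_{\ell k}=\mu p_{k\ell}$, where the numbers $p_{k\ell}\ge0$, $\ell\sim k$, minimize

$$
\Big|\sum_{\ell\sim k}p_{k\ell}(\psi_\ell-\psi_k)\Big|^2_{R^{-1}}
+(1-\varepsilon)\sum_{\ell\sim k}p_{k\ell}|\psi_\ell-\psi_k|^2
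+L\nu_k\sum_{\ell\sim k}\big(\eta^2p_{k\ell}^2-2p_{k\ell}\big).\tag{2}
$$

This is a strictly convex quadratic program in at most $m$ variables. We show below that $\sum_\ell p_{k\ell}\le m/\eta^2$, so (1) uses convex combinations when $\mu\le\eta^2/m$.

Quadratic criteria for combination weights appear in [7], [13]. The first term of (2), together with the term $-2p_{k\ell}$, has the form of Stein's risk estimate [14]. The second term resembles the penalty of $Q$-aggregation [15]; see also [10].

Call a link *similar* on a time window if, throughout the window,

$$|w_k^*(n)-w_\ell^*(n)|^2\le\eta L\min(\nu_k,\nu_\ell).$$

Let $K$ be the number of connected components of the graph formed by all nodes and the similar links. Then $K\le K_0$. Nothing is assumed about the other links. Finally, define the drift $\upsilon\ge0$ on the window by

$$\upsilon^2=\max_n\frac1N\sum_k\frac{|w_k^*(n+1)-w_k^*(n)|^2_{R^{-1}}}{\mu^2L\nu_k}.$$

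For tasks moving at constant velocity, $\upsilon^2$ is the squared lag bias of non-cooperative LMS in the units of $\zeta$.

## III. PERFORMANCE ANALYSIS OF THE RE-WEIGHTED DIFFUSION LMS

Fix $Q\ge4$ and a window of $n_2=\lceil Q/\mu\rceil$ iterations. Shift time so that it starts at $0$, and put $Z=1+\zeta(0)+\upsilon^2$.

Throughout, $C$ is an absolute constant and $P$ is a positive quantity at most $(m/\varepsilon)^C$. Both may change between occurrences, and neither depends on $N$, $L$, $Q$, $\mu$ or the tasks. The step $\mu$ is taken small in terms of $(m,\varepsilon,L,Q,M_4)$ only. The symbol $\rho$ denotes any remainder satisfying

$$|\rho|\le PZ\,(L^{-1}+Q^{-1}+\mu).$$

We take $Q$ to be a sufficiently large fixed power of $m/\varepsilon$, and $L\ge Q$. Each of the finitely many remainders below is then at most $\varepsilon Z$.

Let $\nu=\min_k\nu_k$ and $\tau_k=\nu_k/\nu\in[1,m]$. We represent a family $(w_k)$ by the $N\times L$ matrix with rows $(R^{-1/2}w_k)^\top/\sqrt{L\nu}$. The weights, intermediate estimates and tasks give matrices $\widehat W(n)$, $\Psi(n)$ and $\Theta(n)$. For matrices with rows $X_k$ and $Y_k$, define

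$$\langle X,Y\rangle=\frac1N\sum_k\frac{X_k\cdot Y_k}{\tau_k},\qquad\|X\|^2=\langle X,X\rangle.$$

Then $\zeta(n)=E\|(\widehat W(n)-\Theta(n))R\|^2$. The velocity $\dot\Theta(n)=(\Theta(n+1)-\Theta(n))/\mu$ has norm at most $\upsilon$.

### A. Properties of the weights and reduction to Gaussian noise

For a configuration $W$, let $p_{k\ell}=p_{k\ell}(W)$ solve (2), and set

$$D_{k\ell}=W_\ell-W_k,\qquad b_k=\sum_{\ell\sim k}p_{k\ell}D_{k\ell},\qquad s_k=\sum_{\ell\sim k}p_{k\ell}.$$

The combination step reads $\widehat W(n+1)=\Psi(n)+\mu b(\Psi(n))$. The optimality conditions of (2) are

$$b_k\cdot D_{k\ell}+\tfrac{1-\varepsilon}2|D_{k\ell}|_R^2+\eta^2\tau_kp_{k\ell}\ge\tau_k,\tag{3}$$

with equality when $p_{k\ell}>0$. Multiplying by $p_{k\ell}$ and summing gives

$$|b_k|^2+\tfrac{1-\varepsilon}2\sum_\ell p_{k\ell}|D_{k\ell}|_R^2+\eta^2\tau_k\sum_\ell p_{k\ell}^2=\tau_ks_k.\tag{4}$$

**Lemma 1.** *The functions $p_{k\ell}$ and $b_k$ are bounded by $P$, and are $P$-Lipschitz in the rows of $k$ and its neighbors. There is $P_0\le P$ such that $p_{k\ell}=0$ whenever $|D_{k\ell}|>P_0$. Consequently $b$ is bounded by $P$ and $P$-Lipschitz for $\|\cdot\|$.*

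*Proof.* By (4), $\eta^2s_k^2/m\le s_k$. Hence $s_k\le m/\eta^2$ and $|b_k|\le P$. If $p_{k\ell}>0$, equality in (3) gives $|D_{k\ell}|^2/(4m)\le m+|b_k||D_{k\ell}|$, which provides $P_0$.

Near any given configuration, we may therefore drop from (2) the variables with $|D_{k\ell}|>P_0+1$. The remaining program, divided by $L\nu$, has Hessian at least $2\eta^2I$ and $P$-Lipschitz coefficients. The minimizers $p,p'$ of two such objectives $J,J'$ satisfy $2\eta^2|p-p'|\le|\nabla J(p')-\nabla J'(p')|$. This gives a uniform local Lipschitz constant $P$, and hence a global one. The last assertion follows from the degree bound. ∎

We compare (1) with the recursion

$$W(n+1)=W(n)+\mu F_n(W(n))+\sqrt{2\mu}\,\Xi(n),\qquad F_n(W)=b(W)-(W-\Theta(n))R,\tag{5}$$

where $W(0)=\widehat W(0)$. The rows $\Xi_k(n)$ are independent $\mathcal N(0,\tau_kI_L/L)$ vectors, independent of $W(0)$.

**Lemma 2.** *For $n\le n_2$, both $E\|\widehat W(n)-\Theta(n)\|^2$ and $E\|W(n)-\Theta(n)\|^2$ are at most $PZ$. For constant tasks this holds for all $n$. The recursions can be coupled so that*

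$$\max_{n\le n_2}E\|\widehat W(n)-W(n)\|^2\le o(1)\,Z\qquad(\mu\to0),$$

*where $o(1)$ depends only on $\mu$ and $(m,\varepsilon,L,Q,M_4)$.*

*Proof.* Let $C'$ denote constants depending on these five parameters, and put $\widehat V=\widehat W-\Theta$. The adaptation step is

$$\Psi(n)=\widehat W(n)-\mu\widehat V(n)R+\sqrt{2\mu}\,\widehat\Xi(n)+\mu M(n).$$

Here $\widehat\Xi_k$ is a multiple of $R^{-1/2}x_kz_k$ with the same mean and covariance as $\Xi_k$. The term $M(n)$ comes from the fluctuation of $x_kx_k^\top$. It is a martingale difference, uncorrelated with $\widehat\Xi(n)$, and $E\|M\|^2\le C'E\|\widehat V\|^2$.

For small $\mu$ it follows that $E\|\Psi-\Theta\|^2\le(1-\mu/m)E\|\widehat V\|^2+2\mu$. Adding $\mu(b-\dot\Theta)$ and applying Young's inequality gives

$$E\|\widehat V(n+1)\|^2\le\big(1-\tfrac{\mu}{2m}\big)E\|\widehat V(n)\|^2+\mu P(1+\upsilon^2).$$

This proves the moment bound, and the same argument applies to (5).

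For the coupling, cut time into blocks of length $B$. By Lyapunov's central limit theorem and equality of second moments, the normalized block sums of $\widehat\Xi_k$ converge to those of $\Xi_k$ in quadratic Wasserstein distance as $B\to\infty$. The convergence is uniform under the fourth-moment bound. Couple the block sums optimally, independently over nodes and blocks, and sample the Gaussian terms conditionally on their sums. For $n\le n_2$,

$$E\Big\|\sqrt\mu\sum_{i<n}(\widehat\Xi(i)-\Xi(i))\Big\|^2\le2Q\,\omega(B)+4\mu B,$$

where $\omega(B)\to0$. Take $B=\lceil\mu^{-1/2}\rceil$.

The two other discrepancies between the recursions are $\mu\sum_{i<n}M(i)$ and $\mu\sum_{i<n}[b(\Psi(i))-b(\widehat W(i))]$. Both have mean square at most $C'\mu Z$. Since $F_n$ is $P$-Lipschitz, the discrete Gronwall inequality for root-mean-square norms completes the proof. ∎

In Sections III-B to III-D we work with (5). We write $\bar E$ for expectation followed by averaging over $n_1\le n<n_2$, where $n_1=\lceil1/\mu\rceil$.

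### B. Entropy balance and mean-square error

For $n\ge1$, $W(n)$ has a smooth positive density $f_n$ with finite entropy and Fisher information. Define its normalized score by $u_k=(\tau_k/L)\nabla_k\log f_n$, where $\nabla_k$ is the gradient in row $k$. If a field $\phi$ is locally Lipschitz, and it and its derivatives grow at most linearly, integration by parts gives

$$E\langle u,\phi\rangle=-\frac1{NL}E\operatorname{div}\phi.\tag{6}$$

We will apply (6) to fields built from the following $N\times N$ matrices.

- The matrix $\Lambda$ has entries $\Lambda_{kk}=s_k$, $\Lambda_{k\ell}=-p_{k\ell}$ on links, and zero elsewhere. Thus $b=-\Lambda W$.
- Symmetric link weights $c_{k\ell}\ge0$ define the operator $X\mapsto\big(\tau_k\sum_\ell c_{k\ell}(X_k-X_\ell)\big)_k$, which is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle$. Let $\mathcal L$ correspond to $c_{k\ell}=\frac12(p_{k\ell}/\tau_k+p_{\ell k}/\tau_\ell)$. Let $\mathcal L_0$ correspond to weight one on similar links and zero elsewhere.
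- With $\kappa=m^3/(\varepsilon\sqrt\eta)$, let
$$S=\mathcal L+\kappa\varepsilon^{-2}\mathcal L_0,\qquad H=(\kappa I+S)^{-1},\qquad G=H\operatorname{diag}(\tau_k).$$
- Let $\Omega_{k\ell}=(G_{kk}-G_{\ell\ell})/\tau_\ell$ on links, and zero elsewhere.

The matrix $H$ is entrywise nonnegative, with row sums $1/\kappa$. Since $G$ is symmetric, the column sums of $H$ are at most $m/\kappa$. The operator $\Omega$ is skew-adjoint for $\langle\cdot,\cdot\rangle$. Its norm is at most $m^2/\kappa$, because $0\le G_{kk}\le m/\kappa$.

Apart from $\mathcal L_0$, these matrices depend on $W$. For long filters, that dependence can be neglected in (6), whatever the size of the network.

**Lemma 3.** *For $\Phi\in\{I,H,\Omega\}$, $\Gamma\in\{\Lambda,S\}$ and $B\in\{I_L,R\}$,*

$$\bar E\langle u,\Phi\Gamma WB\rangle=-\frac1N\bar E\operatorname{tr}(\Phi\Gamma)+\rho.$$

*Proof.* The rows of $\Gamma$ sum to zero, so $(\Gamma W)_j=\sum_{\ell\sim j}\Gamma_{j\ell}D_{j\ell}$. As $\operatorname{tr}B=L$, the divergence of the field equals, almost everywhere,

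$$L\operatorname{tr}(\Phi\Gamma)+\sum_{k,j}\sum_{\ell\sim j}\Phi_{kj}\,\nabla_k\Gamma_{j\ell}\cdot(D_{j\ell}B)+\sum_{k,j}\nabla_k\Phi_{kj}\cdot\big((\Gamma W)_jB\big).$$

In the first sum, a term vanishes unless $k$ is within two hops of $j$ and $|D_{j\ell}|\le P_0$. By Lemma 1, this sum is at most $PN$ in absolute value.

For the second sum, we claim that $\sum_k|\nabla_k\Phi_{kj}|\le P$ for every $j$. We have

$$\nabla_kH_{ij}=-\sum_{\alpha,\beta}H_{i\alpha}(\nabla_kS_{\alpha\beta})H_{\beta j}.$$

Each $|\nabla_kS_{\alpha\beta}|$ is at most $P$. Once any one of $k,\alpha,\beta$ is fixed, at most $P$ of them are nonzero. Hence $\sum_k|\nabla_kH_{kj}|\le P\sum_\beta H_{\beta j}\le P$. Also $|\nabla_kH_{ii}|\le P$, which proves the claim for $\Omega$, since its columns have at most $m$ nonzero entries.

Finally, the rows of $\Lambda W$ and $\mathcal LW$ are bounded by $P$, by Lemma 1. Lemma 2 and the definition of similar links give $E\sum_j|(\mathcal L_0W)_j|\le PNZ$. Dividing by $NL$ and using (6) proves the lemma. ∎

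Define the *link energy*

$$\mathcal E=\langle W,\mathcal LWR\rangle=\frac1{2N}\sum_k\sum_{\ell\sim k}\frac{p_{k\ell}}{\tau_k}|D_{k\ell}|_R^2,$$

and put $y=b-u$.

**Lemma 4.** *With $V=W-\Theta$,*

$$\bar E\|y\|^2+(1-\varepsilon)\bar E\mathcal E+\frac{\eta^2}N\bar E\sum_{k,\ell}p_{k\ell}^2\le1+\rho,\tag{7}$$

$$\bar E\|VR\|^2\le\bar E\|y-\dot\Theta\|^2+\rho.\tag{8}$$

*Proof.* The first part is a discrete form of the classical entropy balance for diffusions; compare [16]. In the coordinates $\sqrt{L/\tau_k}\,W_k$, the noise in (5) is $\mathcal N(0,2\mu I)$. Let $h(n)$ be the differential entropy in these coordinates, divided by $NL$. The Fisher information, divided by $NL$, is $E\|u(n)\|^2$.

We use three standard facts [17]. Along the addition of independent $\mathcal N(0,2tI)$ noise, the derivative of entropy is the Fisher information. This information is nonincreasing in $t$. The entropy power $e^{2h}$ is superadditive over independent sums.

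For small $\mu$, the map $\mathrm{id}+\mu F_n$ is a bi-Lipschitz bijection. Its log-Jacobian is at least $\mu\operatorname{div}F_n-NL\mu^2P$, and $\operatorname{div}F_n=\operatorname{div}b-NL$. The first two facts and (6) give

$$h(n+1)-h(n)\ge\mu\big(E\|u(n+1)\|^2-1-E\langle u(n),b(W(n))\rangle\big)-\mu^2P.\tag{9}$$

The third gives $e^{2h(n+1)}\ge(1-\mu P)^2e^{2h(n)}+4\pi e\mu$, so $h(n_1-1)\ge-P$. Gaussian laws maximize entropy at a given second moment, so Lemma 2 gives $h(n)\le PZ$.

Now sum (9) over $n_1-1\le n<n_2-1$. Since $|E\langle u,b\rangle|\le P$ by (6), shifting its time index costs only a remainder. We obtain $\bar E\|u\|^2\le1+\bar E\langle u,b\rangle+\rho$, and therefore

$$\bar E\|y\|^2\le1+\bar E\|b\|^2-\bar E\langle u,b\rangle+\rho.$$

By Lemma 3, $\bar E\langle u,b\rangle=N^{-1}\bar E\sum_ks_k+\rho$. Substituting (4) proves (7).

For (8), note that $E\langle\Xi,\Xi R\rangle=1=-E\langle u,VR\rangle$. Up to a term bounded by $\mu^2PZ$, the one-step increment of $E\langle V,VR\rangle$ is therefore

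$$2\mu\,E\langle VR,\;y-\dot\Theta-VR\rangle\le\mu\big(E\|y-\dot\Theta\|^2-E\|VR\|^2\big).$$

Summing over time and using Lemma 2 proves (8). ∎

From (7), (4) and the Cauchy–Schwarz inequality, we also have

$$\bar E\|y\|^2\le2Z,\qquad\bar E\|b\|^2\le\frac1N\bar E\sum_ks_k\le\frac{\sqrt{2mZ}}\eta.\tag{10}$$

By Lemma 4, it remains to bound the link energy from below.

### C. Contraction of similar links

A similar link becomes short regardless of what the rest of the network does. Let

$$\mathcal E_0=\langle W,\mathcal L_0WR\rangle=\frac1N\sum_{\{k,\ell\}\text{ similar}}|D_{k\ell}|_R^2.$$

**Lemma 5.** $\bar E\mathcal E_0\le CZ\eta m^2\varepsilon^{-2}+\rho$.

*Proof.* Fix a similar link. Write $D=D_{k\ell}$ and $\theta=\Theta_\ell-\Theta_k$, so that $|\theta|_R^2\le\eta m$. By (5), the increment of $E|D|^2$, divided by $2\mu$, is

$$E\big\{D\cdot(b_\ell-b_k)-DR(D-\theta)^\top\big\}+\tau_k+\tau_\ell+\tfrac\mu2E|F_{n,\ell}-F_{n,k}|^2.$$

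Apply (3) at both ends of the link. This cancels $\tau_k+\tau_\ell$. Apart from its last term, the display is then at most

$$E\big\{-\varepsilon|D|_R^2+|D|_R|\theta|_R+\eta^2m(p_{k\ell}+p_{\ell k})\big\}
\le-\frac\varepsilon2E|D|_R^2+\frac{\eta m}{2\varepsilon}+\eta^2m\,E(p_{k\ell}+p_{\ell k}).$$

Sum over the at most $mN/2$ similar links, divide by $N$, and average over time. By Lemma 2, the boundary terms and the terms containing $F_n$ are remainders. The bound on $\sum_ks_k$ in (10) finishes the proof. ∎

### D. Lower bound on the link energy

Foster's theorem [18] states that, in a resistor network, the products of conductance and effective resistance sum to the number of nodes minus the number of components. The next lemma is an analogue in which squared link lengths play the role of resistances. The weights need not be symmetric, so we first show that their asymmetry is negligible.

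**Lemma 6.** $(1+\varepsilon)\,\bar E\mathcal E\ge1-K/N-C\varepsilon Z$.

*Proof. Step 1: asymmetry.* Direct computation gives

$$\operatorname{tr}(H\Lambda)=\sum_{k,\ell}\frac{p_{k\ell}}{\tau_k}(G_{kk}-G_{k\ell}),\qquad
\operatorname{tr}(\Omega\Lambda)=\sum_{k,\ell}\frac{p_{k\ell}}{\tau_k}(G_{kk}-G_{\ell\ell}),$$

$$\operatorname{tr}(H\mathcal L)=\frac12\sum_{k,\ell}\frac{p_{k\ell}}{\tau_k}(G_{kk}+G_{\ell\ell}-2G_{k\ell}).$$

Thus $\operatorname{tr}(H\Lambda)=\operatorname{tr}(H\mathcal L)+\frac12\operatorname{tr}(\Omega\Lambda)$. Since $\langle b,\Omega b\rangle=0$, Lemma 3 and (10) yield

$$\frac1N\bar E\operatorname{tr}(\Omega\Lambda)=\bar E\langle u,\Omega b\rangle+\rho=-\bar E\langle y,\Omega b\rangle+\rho
\le\frac{2Zm^{9/4}}{\kappa\sqrt\eta}+\rho\le C\varepsilon Z.$$

The operators $H$ and $S-\mathcal L$ are nonnegative, so

$$\frac1N\bar E\operatorname{tr}(H\Lambda)\le\frac1N\bar E\operatorname{tr}(HS)+C\varepsilon Z.\tag{11}$$

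*Step 2: from energy to a trace.* Define the inner product $(X,X')_H=\langle X,HX'R\rangle$, with norm $\|\cdot\|_H$. Lemma 3 gives

$$\bar E\,(u,\,b+2SW)_H=\frac1N\bar E\operatorname{tr}(H\Lambda-2HS)+\rho.\tag{12}$$

Put $Y=b+SW$. Since $u=Y-SW-y$, Young's inequality gives

$$
\begin{aligned}
(u,\,b+2SW)_H&=\|Y\|_H^2-\|SW\|_H^2-(y,Y)_H-(y,SW)_H\\
&\ge-(1+\varepsilon)\|SW\|_H^2-\varepsilon^{-1}\|y\|_H^2.
\end{aligned}
$$

We have $\|y\|_H^2\le m\|y\|^2/\kappa$, so $\varepsilon^{-1}\bar E\|y\|_H^2\le C\varepsilon Z$. Since $SHS\le S$, we also have $\|SW\|_H^2\le\mathcal E+\kappa\varepsilon^{-2}\mathcal E_0$. Lemma 5 and the choice of $\eta$ give

$$\kappa\varepsilon^{-2}\bar E\mathcal E_0\le CZm^5\sqrt\eta\,\varepsilon^{-5}+\rho\le C\varepsilon Z.$$

Combining these bounds with (11) and (12),

$$(1+\varepsilon)\bar E\mathcal E\ge\frac1N\bar E\operatorname{tr}(HS)-C\varepsilon Z.\tag{13}$$

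*Step 3: counting components.* Let $\Delta$ be the ordinary Laplacian of the graph of similar links. Because $\tau_k\ge1$, the ordered eigenvalues of $\mathcal L_0$ are at least those of $\Delta$. Hence

$$\operatorname{tr}(HS)=N-\kappa\operatorname{tr}H\ge N-\operatorname{tr}(I+\varepsilon^{-2}\Delta)^{-1}.$$

An isolated node contributes $1$ to the last trace. On a component with $q\ge2$ nodes,

$$\big[(I+\varepsilon^{-2}\Delta)^{-1}\big]_{kk}=\frac1q+\max_{x\perp\mathbf 1,\;x\ne0}\frac{x_k^2}{|x|^2+\varepsilon^{-2}x^\top\Delta x}.$$

We may assume $x_k>0$. As $x\perp\mathbf 1$, a simple path leads from $k$ to a node where $x$ is nonpositive. Telescoping the squared positive part of $x$ along this path gives

$$x_k^2\le2|x|\,(x^\top\Delta x)^{1/2}\le\varepsilon\big(|x|^2+\varepsilon^{-2}x^\top\Delta x\big).$$

Therefore $\operatorname{tr}(HS)\ge N-K-\varepsilon N$. Substituting in (13) proves the lemma. ∎

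### E. Transient and steady-state performance

**Theorem 1 (Transient and tracking error).** *There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge2$, $0<\varepsilon\le1/2$, $Q=(m/\varepsilon)^{C_1}$ and $L\ge Q$. There is $\mu_0=\mu_0(m,\varepsilon,L,M_4)>0$ such that, under Assumptions 1 and 2 with $\mu\le\mu_0$, algorithm (1)–(2) satisfies*

$$\Big(\frac1{n_2}\sum_{n=n_0}^{n_0+n_2-1}\zeta(n)\Big)^{1/2}\le\Big(\frac KN+C_1\varepsilon\big(1+\zeta(n_0)+\upsilon^2\big)\Big)^{1/2}+\upsilon$$

*for every network, every task sequence and every $n_0$. Here $n_2=\lceil Q/\mu\rceil$, and $K$ and $\upsilon$ refer to this window.*

*Proof.* Inequality (7) and Lemma 6 give $\bar E\|y\|^2\le K/N+C\varepsilon Z$. By (8) and the triangle inequality,

$$\bar E\|VR\|^2\le\big((K/N+C\varepsilon Z)^{1/2}+\upsilon\big)^2+\rho.$$

By Lemma 2, including the first $n_1$ iterations in the average costs at most $PZ/Q$. Replacing (5) by the actual algorithm costs $o(1)Z$, uniformly in the network and the tasks. Both terms are at most $\varepsilon Z$ and can be absorbed in $C\varepsilon Z$. ∎

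For constant tasks, define the steady-state error $\zeta^*=\limsup_{n\to\infty}\frac1n\sum_{i<n}\zeta(i)$.

**Theorem 2 (Steady-state error).** *Under the conditions of Theorem 1, with $\varepsilon\le1/(2C_1)$ and arbitrary constant tasks,*

$$\zeta^*\le\frac KN+4C_1\varepsilon.$$

*Proof.* The sequence $\zeta(n)$ is bounded, by Lemma 2. Square the inequality of Theorem 1 with $\upsilon=0$ and average over $n_0$. This gives $\zeta^*\le K/N+C_1\varepsilon(1+\zeta^*)$. Hence $\zeta^*\le3$, and the result follows. ∎

For large $L$, the choice $\varepsilon=mL^{-1/C_1}$ shows that the excess over the cluster-aware level decays polynomially in $L$, uniformly in $N$.

Similarity is required only link by link. If a connected network has $J$ links that are not similar, then $K\le J+1$. Theorem 2 therefore also covers slowly varying task fields with discontinuities, even when tasks within one component are very far apart.

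In Theorem 1, the drift enters with coefficient $1+O(\sqrt\varepsilon)$. The gain is thus not obtained by slowing the adaptation.

## IV. A LIMITATION OF PAIRWISE RULES

Program (2) couples the weights of a node through inner products between its links. A simpler choice would be

$$a_{\ell k}=\mu\,g\big(|\psi_\ell-\psi_k|/\sqrt\nu\big).\tag{14}$$

Call $g\ge0$ *regular* if it is bounded and independent of $\mu$, and if $x\mapsto g(|x|)x$ is Lipschitz and tends to zero at infinity. This includes smoothed thresholds and regularized inverse squared distances. The function $g$ may depend on $L$.

**Theorem 3 (Pairwise weights are insufficient).** *Consider three mutually linked nodes with identical data statistics satisfying Assumption 1, $R=I_L$ and a common step size. There is an absolute constant $\varepsilon_0>0$ such that, for every $L$ and every regular $g$, some tasks $w_k^*=\sqrt\nu\,\theta_k$, with $\theta$ independent of $\mu$, give*

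$$\liminf_{\mu\to0}\zeta^*\ge K_0/3+\varepsilon_0$$

*under rule (14). Here $K_0$ is the number of distinct tasks.*

*Proof.* Use the coordinates $W_k=w_k/\sqrt\nu$. Suppose that the conclusion fails for some $L$, $g$ and $\varepsilon_0\le1/12$.

Fix $\theta$. Limit points of the time-averaged laws are invariant for the Feller chain (1), and their second moments about $\theta$ are at most $3L\zeta^*$. They are tight along a sequence $\mu\to0$ attaining the lower limit. By Taylor expansion, any weak limit annihilates the generator of

$$dW_k=\Big(\theta_k-W_k+\sum_{\ell\sim k}g(|D_{k\ell}|)D_{k\ell}\Big)dt+\sqrt2\,dB_k$$

on smooth compactly supported functions. Since the martingale problem is well posed, such a law is invariant [19, Ch. 4, Thm. 9.17]. This nondegenerate gradient diffusion has a unique invariant law, with density proportional to

$$e^{-|W-\theta|^2/2}\prod_{k<\ell}\varphi(|D_{k\ell}|),\qquad\varphi(r)=\exp\Big(-\int_0^rsg(s)\,ds\Big).\tag{15}$$

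Under (15), we therefore have $E|W-\theta|^2\le(K_0+3\varepsilon_0)L$ for every $\theta$. The function $\varphi$ is nonincreasing. Put $\varphi_1=\varphi(2\sqrt L)$, and let $v(r)$ be the volume of a ball of radius $r$ in $\mathbb R^L$.

*First take $\theta_1=\theta_2$ and let $\theta_3$ go to infinity.* By dominated convergence, the third node decouples. It contributes $L$ to the error, as does the average of the other two. Thus $E|D|^2\le6\varepsilon_0L$ under the density proportional to $\varphi(|D|)e^{-|D|^2/4}$. With $r_0=\sqrt{12\varepsilon_0L}$, two applications of Markov's inequality give

$$\mathcal I:=\int_{|D|\le r_0}\varphi(|D|)\,dD\ge\frac12\int\varphi(|D|)e^{-|D|^2/4}dD\ge\frac14\varphi_1(4\pi)^{L/2}.$$

Some $r\in(0,r_0]$ satisfies $\varphi(r)^3v(r)^2\ge\mathcal I^3/(27v(r_0))$. Otherwise, taking cube roots and integrating $\varphi$ with respect to $v$ would give $\mathcal I<\mathcal I$.

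*Next take $\theta=(-a,0,a)$ with $|a|=6\sqrt L$.* If some link is shorter than $2\sqrt L$, then $|W-\theta|^2\ge8L$. This event has probability at most $1/2$. Hence the total mass of (15) is at most $2\varphi_1^3(2\pi)^{3L/2}$.

On the other hand, consider the set where $|W_1|\le\sqrt L$ and $|D_{12}|,|D_{13}|\le r/2$. Its mass is at least

$$e^{-96L}\,v(\sqrt L)\,v(r/2)^2\varphi(r)^3\ge e^{-CL}(12\varepsilon_0)^{-L/2}\varphi_1^3.$$

If $\varepsilon_0$ is a small enough absolute constant, this exceeds the total mass for every $L\ge1$, a contradiction. ∎

## V. CONCLUSION AND PERSPECTIVES

Under Assumptions 1 and 2, for long filters and small step sizes, re-weighting alone lets diffusion LMS approach the performance of a network that knows its clusters. The guarantee is uniform in the tasks and the network size, and it extends to transients and drifting tasks. No regular rule of the form (14) has this property.

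The bound is additive and concerns the network average. Its exponents are large and have not been optimized, so we make no quantitative claim for moderate filter lengths. Further work could sharpen them, estimate the noise levels online, and treat regressor covariances whose shape varies across nodes.
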